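# Admissible Combinations of Test Statistics and the Critical Order of Non-Local Moment Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all admissible tests that combine $t$ or $F$ statistics from four or more equally sized replications of an experiment, or from two or more when there is a nuisance mean. The variances are unknown and unrelated, and the standardized effects are exchangeable. Such a test is admissible among all tests if and only if its acceptance region is a symmetric convex lower set in the studies' $R^2$ values. Any other is beaten by a single test of the same size, for all effect distributions and all variances. Against a common effect, exactly one test of each size is admissible. Products of Bayes factors based on $F_{k,m}$ statistics and moment priors of order $r$ are admissible at every threshold if and only if $r\le k(k+2)/(2m)$. Above this order, the type II error can be reduced by a factor exponential in the number of studies, with no loss at any exchangeable alternative. A version for unequal sample sizes covers the Many Labs Stroop experiments.

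## 1. Introduction

Bayes factors based on test statistics (BFBOTs; Johnson, 2005) avoid priors on nuisance parameters by modeling a single statistic. Johnson et al. (2023) indexed them by standardized effect to obtain Bayes factor functions (BFFs), and multiplied these across replications. Datta, Shudde and Johnson (2023; hereafter DSJ) allowed moment priors of any order $r$ and used $r$ to describe how effects vary between replications. They left open how replications should be combined efficiently. A minimal form of efficiency is admissibility: no other use of the data should be uniformly better.

Marden (1982, 1985) and Marden and Perlman (1982) characterized admissibility among tests that use only the statistics. Bayes factor tests are admissible in that class, and invariant Bayes factors are also worst-case optimal (Pérez-Ortiz et al., 2024). Stein (1956b), Kiefer and Schwartz (1965) and Schwartz (1967) gave sufficient conditions for admissibility among all tests. Best invariant tests against a single alternative are typically admissible with one or two location nuisance parameters (Lehmann and Stein, 1953; Brown and Fox, 1974). Portnoy and Stein (1971), the closest earlier work, showed by example that this can fail with three.

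This article gives a necessary and sufficient condition for a test based on replicated statistics to be admissible among all tests. When the condition fails, the improvement holds at every effect size at once, so it does not depend on a prior. The sufficiency proof adapts Stein (1956b). The new part is necessity, whose proof borrows shrinkage functions from Stein (1956a, 1964) and an expansion technique from Brown (1966).

## 2. Replicated BFBOTs and exchangeable alternatives

Consider $S$ independent normal linear models with a common design. In canonical form, study $s$ supplies independent variables
$$X_s\sim N_k(\sigma_s\delta_s,\sigma_s^2I),\qquad \mathrm{RSS}_s\sim\sigma_s^2\chi^2_m,\qquad M_s\sim N_p(\mu_s,\sigma_s^2I),$$
with $k,m\ge1$ and $p\ge0$. Paired $t$ tests have $p=0$, and two-sample $t$ tests have $p=1$. The null hypothesis $H_0$ is that every $\delta_s$ is zero. The nuisance parameters $(\mu,\sigma)$ are unrestricted. We use the following notation.

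- $V_s=|X_s|^2+\mathrm{RSS}_s$, $\;G_s=V_s/(2\sigma_s^2)$, $\;w_s=|\delta_s|^2/2$ and $N=(k+m)/2$.
- For **$F$ tests**, including two-sided $t$ tests ($k=1$), $U_s=|X_s|^2/V_s\in(0,1)$ and $q(u)=u$. We set $\kappa=1$ and $\Phi(x)={}_0F_1(;k/2;x)$. The directions of the $\delta_s$ are independent and uniform.
- For **one-sided $t$ tests**, $k=1$, $\delta_s\ge0$, $U_s=X_s/\sqrt{V_s}\in(-1,1)$ and $q(u)=\max(u,0)^2$. We set $\kappa=1/2$ and $\Phi(x)=e^{2x}$.
- $\lambda_s=w_s^\kappa$ is a fixed multiple of the non-centrality parameter.

Thus $U_s$ is an increasing function of the test statistic. Also $q(U_s)$ is the partial $R^2$, replaced by zero when a one-sided statistic has the wrong sign. We apply $q$ to vectors coordinatewise.

Under $H_0$ the variables $U_s,G_s,M_s$ are independent, and $G_s$ is gamma with shape $N$ and rate 1. At fixed $(\mu,\sigma)$, the likelihood ratio against $H_0$ is $e^{-\sum w_s}\Lambda_w(U,G)$, where
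$$\Lambda_w(u,g)=\prod_s\Phi(\lambda_su_sg_s^\kappa).\tag{1}$$

Let $\mathcal C\ne\{0\}$ be a closed, permutation-invariant cone in $[0,\infty)^S$. The *power at* $w\in\mathcal C$ is the rejection probability when the entries of $w$ are assigned to the studies in uniformly random order, with $(\mu,\sigma)$ fixed. Two cones are of most interest.

- **Common effect:** $\mathcal C$ is the diagonal ray. For one-sided $t$ tests this gives the ordinary power function, with no averaging.
- **Exchangeable effects:** $\mathcal C=[0,\infty)^S$. Every exchangeable effect distribution is a mixture of these alternatives. This includes every point of every BFF in DSJ.

A test is *admissible against* $\mathcal C$ if no test of the full data has type I error no larger and power no smaller for all $w\in\mathcal C\setminus\{0\}$ and all $(\mu,\sigma)$, with a strict inequality somewhere.

**Theorem 1.** *Suppose that $S\ge4$, or that $S\ge2$ and $p\ge1$. Let $\phi$ be any test, possibly randomized, that depends only on $U$ and has size $0<\alpha<1$. In the one-sided case assume $\alpha<1-2^{-S}$. Then $\phi$ is admissible against $\mathcal C$ if and only if, up to a null set, it accepts on a set*
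$$\{u:\ w\cdot q(u)\le h(w)\ \text{ for all }w\in\mathcal C\}\tag{2}$$
*with $h$ permutation invariant, and rejects elsewhere.*

*If $\phi$ is not of this form, there is a test with type I error exactly $\alpha$ and strictly greater power, for all $w\in\mathcal C\setminus\{0\}$ and all $(\mu,\sigma)$.*

For exchangeable effects, (2) describes the symmetric convex lower sets in the $R^2$ values. For a common effect it leaves one family.

**Corollary.** *Under the conditions of Theorem 1, the only admissible tests based on the statistics against a common effect are those that reject for large $\sum_sq(U_s)$.*

Table 1 collects the main consequences. All proofs are in the Supplemental Material.

**Table 1.** Admissibility under the conditions of Theorem 1. Here $r^*=k(k+2)/(2m)$, and Bayes factor thresholds satisfy (4) below.

| Test rejects for large values of | Common effect | Exchangeable effects |
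|---|---|---|
| $\sum_s q(U_s)$ | admissible | admissible |
| the largest statistic | inadmissible | admissible |
| product of BFBOTs, $F$ or two-sided $t$, $r\le r^*$ | inadmissible | admissible |
| product of BFBOTs, $F$ or two-sided $t$, $r>r^*$ | inadmissible | inadmissible |
| product of BFBOTs, one-sided $t$, any $r$ | inadmissible | inadmissible |

The improvement rests on the fact that $U_s$ and $G_s$ are independent under $H_0$ but positively dependent under the alternative. A large statistic is therefore more convincing when $G_s$ is large. Although $G_s$ is not observed, shrinkage recovers enough about it to move rejection probability profitably between mirror-image parts of the boundary. Only very large effects can prevent a uniform gain, and they do so exactly for the sets (2).

## 3. Consequences for the prior hyperparameters

Fix $r\ge0$ and $\tau>0$, and put $a=\tau^2/(1+\tau^2)$. For $F$ tests, DSJ give $|\delta_s|^2$ a gamma prior with shape $k/2+r$ and rate $1/(2\tau^2)$. For one-sided tests, their prior density is proportional to $\delta^{2r}e^{-\delta^2/(2\tau^2)}$ on $\delta>0$. The respective Bayes factors are
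$$B(u)=(1-a)^{\frac k2+r}\,{}_2F_1\!\left(N,\tfrac k2+r;\tfrac k2;au\right),\qquad B(u)=(1-a)^{r+\frac12}\,E\,e^{2u\sqrt{aHG}},\tag{3}$$
where $H$ and $G$ are independent gamma variables with shapes $r+\frac12$ and $N$. For two-sided $t$ tests we use the $F_{1,m}$ expression.

The *combined test* rejects when $\prod_sB(U_s)>K$. We consider thresholds with
$$B(0)^S<K\le B(0)^2B(1)^{S-2}.\tag{4}$$
Since $B(0)<1<B(1)$, every fixed $K>0$ satisfies (4) once $S$ is large enough.

**Theorem 2.** *Let $r^*=k(k+2)/(2m)$.*

1. *For $F$ and two-sided $t$ tests with $r\le r^*$, the combined test is admissible against exchangeable effects for all $S$, $K$ and $\tau$.*
2. *Suppose that $r>r^*$ or that the tests are one-sided. If $S$ is as in Theorem 1 and (4) holds, the combined test is strictly dominated at every exchangeable alternative by one test of the same size.*

For two-sided $t$ tests, $r^*=3/(2m)$. The normal prior ($r=0$) therefore gives an admissible test, while the first-order moment prior is above the critical order whenever $m\ge2$.

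Above that order the Bayes factor itself can be improved, for all thresholds at once.

**Theorem 3.** *Suppose that $r>r^*$ or that the tests are one-sided. For each $S\ge4$ there is a statistic $B^*_S(U,V)$ with the following properties.*

1. *Under $H_0$ it has the same distribution as $\prod_sB(U_s)$, for all $(\mu,\sigma)$.*
2. *Under every exchangeable alternative it is strictly stochastically larger than $\prod_sB(U_s)$, for all $(\mu,\sigma)$.*
3. *Let the effects be i.i.d. from any distribution under which $\log B(U_1)$ has positive mean. For any $K>0$ and $\Delta\ge1$ there is $c>0$ such that, for all large $S$,*
$$P(B_S^*\le K)\le e^{-cS}\,P\Big(\prod_sB(U_s)\le K\Big)\qquad\text{whenever }\max_s\sigma_s\le\Delta\min_s\sigma_s .$$

The next result drops the assumption of a common design.

**Theorem 4.** *Consider $S\ge6$ one-sided $t$ tests with arbitrary degrees of freedom and effective sample sizes $n_s$. Fix $r>0$, and let the alternative indexed by $\omega>0$ use independent moment priors with $\tau_s^2=n_s\omega^2/(2r)$, as in DSJ. Let $\phi$ reject when the combined BFF at a fixed $\omega_0>0$ exceeds $K\ge1$. Suppose that rejection is possible when the statistics of the two largest studies are zero. Then a single test has the same type I error as $\phi$ and strictly greater power, for every $\omega>0$ and all $(\mu,\sigma)$.*

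## 4. Examples

DSJ analyzed 20 paired-sample replications of the Stroop experiment. The first site had $m=83$. For two-sided tests of this design, $r^*=3/166\approx0.018$. The orders that DSJ examined, $r=1,5,10,15$, are all far above this value.

Their actual analysis was one-sided, with sample sizes from 44 to 318, so Theorem 4 is the relevant result. Treat their values $r=9.99$ and $\omega_0=0.89$ as fixed. Keeping only the even powers of $u$ in (3) gives
$$B_s(1)\ge(1+\tau_s^2)^{n_s/2-r-1/2},\qquad\text{while}\qquad B_s(0)=(1+\tau_s^2)^{-r-1/2}.$$
With zero statistics, the two largest sites ($n_s=318,242$) contribute more than $-53$ to the log Bayes factor. The site with $n_s=194$ can contribute more than $186$, and each remaining site can contribute a positive amount. Hence, for every $1\le K\le e^{130}$, the combined test is dominated along the whole BFF.

## 5. Discussion

Reducing replicated experiments to their test statistics discards information that can be used without any assumption on the variances. This differs from variance moderation (Smyth, 2004), whose calibration relies on a model for them. The improved tests need only each study's sum of squares in addition to its statistic.

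Theorem 2 also identifies a cost of non-local priors. DSJ showed that raising $r$ speeds the accumulation of evidence for a true null. Beyond $r^*$, it also makes the log Bayes factor concave in $R^2$ near zero, and this concavity makes the combined test inadmissible.

The results have limits. Theorems 1–3 assume effects that are exchangeable given the variances. Theorem 1 leaves open $S=2,3$ with $p=0$, and for unequal designs we prove domination but no characterization. The improved tests are not claimed to be admissible, and their gains may be small when there are few studies.

---

# Supplemental Material

## Proofs of theorems supporting Table 1

Below, $E$ denotes expectation under $H_0$ at the given $(\mu,\sigma)$. The null law $P_0$ of $U$ has a smooth positive density on an open cube. Let $y_s$ be the null distribution function of $U_s$ evaluated at $u_s$, so that $P_0$ is Lebesgue measure in the coordinates $y$. A *box* is a closed nondegenerate box inside the open cube. Let $\bar\Lambda_w$ be the average of (1) over the permutations of $w$.

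Positive constants $c,C$ may change between lines. They do not depend on $w,\mu,\sigma$ or on the tuning constants $\epsilon,\eta,L$.

**Likelihood bounds.** We have $\Phi(\lambda_su_sg_s^\kappa)\le\exp\{2\sqrt{w_sq(u_s)g_s}\}$ and $0<\Phi'\le2\Phi$. Hence, for every $b>1$,
$$\Lambda_w(u,g)\le\exp\Big\{b\,w\cdot q(u)+b^{-1}\sum g_s\Big\},\qquad|\nabla_u\Lambda_w|\le C|\lambda|\Big(1+\sum g_s\Big)\Lambda_w.\tag{S1}$$
Define
$$f^+(g)=\prod_s(1+g_s)(1+|\log g_s|)^5,\qquad f^-(g)=\prod_s\min(1,g_s)(1+|\log g_s|)^{-2}.$$
Uniformly in $u$,
$$E[f^-(G)\Lambda_w(u,G)]\ge c(1+|w|)^{-C}e^{w\cdot q(u)}.\tag{S2}$$
To see this, use the Bessel function bound ${}_0F_1(;k/2;x)\ge c(1+x)^{-C}e^{2\sqrt x}$. Then integrate over $1\le\sqrt{G_s}-\sqrt{w_sq(u_s)}\le2$ if $u_s\ge0$, and over $G_s\le1/(1+w_s)$ if $u_s<0$.

**Shrinkage functions.** On a Euclidean space of dimension at least 3, and for $L\ge1$, put
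$$\gamma_0(x)=(L^2+|x|^2)^{-1/2},\qquad\gamma(x)=x\,\gamma_0(x)^2.$$
Then
$$|\gamma|\le\gamma_0\le\frac1L,\qquad\operatorname{div}\gamma\ge\gamma_0^2,\qquad\frac1{1+|z|}\le\frac{\gamma_0(x+z)}{\gamma_0(x)}\le1+|z|.\tag{S3}$$
The last bound holds because $1/\gamma_0$ is 1-Lipschitz and at least 1. The first derivatives of $\gamma_0$ and $\gamma$ are $O(\gamma_0^2)$, and their second derivatives are $O(\gamma_0^3)$. Their first-order Taylor expansions at $x$, with increment $z$, therefore have remainder at most
$$CL^{-1}\gamma_0(x)^2(1+|z|)^5.\tag{S4}$$

**Lemma 1 (ordering).** *Let $Q$ be a box in $\{u_1>u_2,\ u_1>0\}$. For $u\in Q$ and $g>0$,*
$$D_w(u,g):=E\big[(1\{G_1>g\}-1\{G_2>g\})\,\bar\Lambda_w(u,G)\big]\ge0.$$
*For each $\bar w<\infty$ there is $c>0$ such that $D_w(u,g)\ge c|\lambda|$ whenever $u\in Q$, $1\le g\le2$ and $|w|\le\bar w$.*

*Proof.* Let $\Psi(x)=E\Phi(xG_1^\kappa)$, with $x\ge0$ in the $F$ case. Let $P_x$ be the law of $G_1$ tilted by $\Phi(xG_1^\kappa)/\Psi(x)$. The score $g^\kappa\Phi'(xg^\kappa)/\Phi(xg^\kappa)$ is strictly increasing in $g$. This is immediate for $\Phi(x)=e^{2x}$, and in the $F$ case it follows from the positivity of the coefficients of $\Phi$. Hence $\Pi(x)=P_x(G_1>g)$ has a positive derivative, and $E_xG_1$ is increasing.

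Integration by parts gives $x\Psi'(x)/\Psi(x)=(E_xG_1-N)/\kappa$. So for $l\ge l'\ge0$,
$$\log\frac{\Psi(lv)}{\Psi(l'v)}=\int_{l'}^l\frac{E_{tv}G_1-N}{\kappa t}\,dt$$
is nondecreasing in $v$. Thus $W_1:=\Psi(lu_1)\Psi(l'u_2)\ge W_2:=\Psi(l'u_1)\Psi(lu_2)$.

Pair the permutations of $\lambda$ that differ by exchanging the values $l\ge l'$ assigned to studies 1 and 2. Each pair contributes to $D_w$ a positive multiple of
$$W_2\{\Pi(lu_1)-\Pi(lu_2)+\Pi(l'u_1)-\Pi(l'u_2)\}+(W_1-W_2)\{\Pi(lu_1)-\Pi(l'u_2)\}.$$
Both terms are nonnegative, the second because $lu_1\ge l'u_1\ge l'u_2$. For the lower bound, keep a pair with $l=\max_s\lambda_s$. On the stated compact ranges, the multiplier, $W_2$, $\Pi'$ and $u_1-u_2$ are all bounded away from zero. ∎

**Moving the boundary.** A *sheet* for a test $\phi(u)$ in a box $Q$ is a family of modifications of $\phi$ inside $Q$, indexed by amounts $d$ in an interval around zero, with the following property. Moving the sheet by $d$ changes $\int\phi F\,dP_0$, for smooth $F$, by
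$$\int_0^d\!\!\int F\,d\pi^z\,dz,\qquad\text{where}\qquad\Big|\int F\,d\pi^z-\int F\,d\pi^0\Big|\le C|z|\max_Q|\nabla F|,\tag{S5}$$
and the $\pi^z$ are probability measures on $Q$. Suppose that sheets in disjoint boxes are moved by amounts that depend on $(V,M)$ and sum to zero. Then the type I error is unchanged, because $U$ is independent of $(V,M)$ under $H_0$.

The amounts will be built from one of two sets of bounded weights.

- **Case A** ($S\ge4$). Let $x$ be the centered vector of the $\log V_s$, which lies in a space of dimension $S-1\ge3$. Let $\gamma_1,\dots,\gamma_S$ be the coordinates of $\gamma(x)$, and let $\gamma_*=\gamma_0(x)^2$. Let $A$ be the value of $\gamma_*$ when each $V_s=2\sigma_s^2$.
- **Case B** ($S\ge2$, $p\ge1$). Let $\gamma_s=V_s/(V_s+|M_s|^2)=G_s/(G_s+Y_s)$, where $Y_s=|M_s|^2/(2\sigma_s^2)$. Let $\gamma_*=\sum\gamma_s$ and $A=\sum E(1+Y_s)^{-1}$.

In both cases $A=A(\mu,\sigma)>0$, and
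$$\gamma_s^2\le\gamma_*\le S,\qquad Af^-(G)\le E[\gamma_*\mid G]\le Af^+(G).\tag{S6}$$
For a permutation $\rho$, let $\rho u$ be the vector whose coordinate $\rho(i)$ is $u_i$.

**Lemma 2 (uniform improvement).** *Let a symmetric test have a sheet in a box $Q\subset\{u_1>\dots>u_S,\ u_1>0\}$, the permuted sheets in the boxes $\rho Q$, and further sheets in boxes $Q_1,\dots,Q_n$. Suppose that all these boxes are disjoint and that*
$$\max_j\min_{u\in Q_j}w\cdot q(u)>\max_\rho\max_{u\in\rho Q}w\cdot q(u)\qquad\text{for all }w\in\mathcal C\setminus\{0\}.\tag{S7}$$
*Move the sheet in $\rho Q$ by $\epsilon(\gamma_{\rho(1)}-\gamma_{\rho(2)}-\eta\gamma_*/S!)$, and the sheet in $Q_j$ by $\epsilon\eta\gamma_*/n$.*

*There are $\eta,L,\epsilon_0>0$ with the following property. For every $0<\epsilon\le\epsilon_0$ for which these moves are defined, the type I error is unchanged and the power increases strictly, for all $w\in\mathcal C\setminus\{0\}$ and all $(\mu,\sigma)$. These constants depend on the sheets only through the boxes and the constant in (S5).*

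*Proof.* Take $\eta\le1$. The amounts sum to zero, which proves the claim about type I error. For the same reason, $e^{\sum w_s}$ times the change in power is the expected sum of the quantities (S5) with $F=\bar\Lambda_w(\cdot,G)-1$. Put
$$\mathcal E(w)=E\Big[f^+(G)\max_\rho\max_{u\in\rho Q}\big(|\bar\Lambda_w-1|+|\nabla_u\bar\Lambda_w|\big)\Big].$$
Let $\pi$ be the measure $\pi^0$ of the sheet in $Q$, and let $\pi_\rho$ be its image in $\rho Q$. By (S5) and (S6), the sheets in the boxes $\rho Q$ contribute at least $\epsilon\{I-C(\eta+\epsilon)A\mathcal E\}$, where
$$I=\sum_\rho E\Big[(\gamma_{\rho(1)}-\gamma_{\rho(2)})\int(\bar\Lambda_w-1)\,d\pi_\rho\Big].$$
Write $D(g)=\int D_w(u,g)\,\pi(du)\ge0$ and $D_*=\min_{1\le g\le2}D(g)$. We claim that
$$I\ge A\,(cD_*-C\mathcal E/L).\tag{S8}$$
Both cases use the invariance of $\bar\Lambda_w$ under simultaneous permutation of $u$ and $g$.

*Case A.* Regard the $\gamma_s$ as functions of $(\log V_t)_t$, and expand them at $(\log2\sigma_t^2)_t$ with increment $(\log G_t)_t$. The constant terms cancel in the sum over $\rho$. With $z_j=E[\log G_j\int(\bar\Lambda_w-1)\,d\pi]$, the linear terms are
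$$\sum_jz_j\sum_\rho\partial_{\rho(j)}(\gamma_{\rho(1)}-\gamma_{\rho(2)})=S\,(S-2)!\,(z_1-z_2)\operatorname{div}\gamma .$$
Here the terms with $j\ge3$ cancel on exchanging $\rho(1)$ and $\rho(2)$. The other two are evaluated using $\sum_s\gamma_s=0$. Now $z_1-z_2=\int_0^\infty D(g)\,dg/g\ge D_*\log2$, so (S3) and (S4) give (S8).

*Case B.* The $Y_s$ are independent of $G$, and $\partial_g\{g/(g+Y)\}=Y/(g+Y)^2$. Hence
$$I=(S-1)!\sum_sE\int_0^\infty\frac{Y_s}{(g+Y_s)^2}D(g)\,dg\ge cD_*\sum_sE\frac{Y_s}{(1+Y_s)^2}.$$
Each $Y_s$ is a Poisson mixture of gamma variables $Y$ with shapes $p/2+j$, $j\ge0$. For such a $Y$, the ratio of $E[Y(1+Y)^{-2}]$ to $E(1+Y)^{-1}$ is the mean of $y/(1+y)$ under the density proportional to $y^{p/2+j-1}e^{-y}/(1+y)$. This mean is positive and increasing in $j$. Thus $I\ge cD_*A$, which proves (S8).

The sheets in the boxes $\rho Q$ therefore contribute at least
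$$\epsilon A\{cD_*-C_1(\eta+\epsilon+L^{-1})\mathcal E\}\tag{S9}$$
for a fixed constant $C_1$.

*Large $w$.* The sheets in the $Q_j$ are moved by positive amounts. By (S6) they contribute at least $\epsilon\eta A(\mathcal E^+/n-C)$, where
$$\mathcal E^+(w)=\max_jE\Big[f^-(G)\min_{u\in Q_j}\bar\Lambda_w(u,G)\Big].$$
The minimum is attained at the lower corner of $Q_j$, so (S2) bounds $\mathcal E^+$ from below. The bound (S1), with $b$ close to 1, bounds $\mathcal E$ from above. By compactness the gap in (S7) is at least $c|w|$. Hence $\mathcal E^+/(1+\mathcal E)\to\infty$ as $|w|\to\infty$ in $\mathcal C$.

Choose $\bar w$, independently of $\epsilon,\eta,L$, so that $\mathcal E^+/n-C\ge(C_1+1)\mathcal E$ for $|w|\ge\bar w$. For these $w$, the total contribution of all sheets is at least
$$\epsilon A\,\mathcal E\,\{\eta-C_1(\epsilon+L^{-1})\}.$$

*Bounded $w$.* Let $0<|w|\le\bar w$. Since $\Lambda_w(0,g)=1$, (S1) gives $\mathcal E\le C|\lambda|$. It also shows that the sheets in the $Q_j$ contribute at least $-C\epsilon\eta A|\lambda|$. By Lemma 1 and (S9), the total is at least
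$$\epsilon A\,|\lambda|\,\{c-C(\eta+\epsilon+L^{-1})\}.$$

Choose $\eta$ small, and then $L^{-1}$ and $\epsilon_0$ much smaller than $\eta$. Both totals are then positive. ∎

**Proof of Theorem 1, sufficiency.** This direction holds for every $S$. Let $\phi$ accept exactly on a set $\mathcal A$ of the form (2). Let $\phi'$ be a test with type I error at most $\alpha$. By sufficiency we may take it to be a function of $(U,V,M)$. Suppose it differs from $\phi$ on a set of positive measure. We show that it has less power somewhere.

The size constraint rules out $\phi'\ge\phi$ almost everywhere. So there is a point $(u^*,v^*,m^*)$ with $u^*\notin\mathcal A$ such that $1-\phi'$ has positive integral over each of its neighborhoods. Choose $w\in\mathcal C$ and $h_1,h_2$ with $h(w)<h_1<h_2<w\cdot q(u^*)$.

Consider the alternative $tw$ as $t\to\infty$, with $\mu=m^*$. Take $2\sigma_s^2=v_s^*/\{tw_sq(u_s^*)\}$ when the denominator is positive, and $\sigma_s=1$ otherwise. Assign the effects in their original order, and multiply the density of $(U,V,M)$ by $e^{t\sum w_s}$. Near the chosen point, a study of the second kind contributes $o(t)$ to the logarithm of this product. A study of the first kind contributes
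$$-G_s+2\sqrt{tw_sq(U_s)G_s}-\frac{|M_s-\mu_s|^2}{2\sigma_s^2}+O(\log t).$$
Apart from the error term, this is $t$ times a continuous function that equals $w_sq(u_s^*)$ at the point. The product therefore exceeds $e^{th_2}$, for large $t$, on a fixed neighborhood on which $\phi=1$.

By (S1) and the symmetry of $h$, $e^{t\sum w_s}P(U\in\mathcal A)\le Ce^{th_1}$ under every permutation of $tw$. So the power of $\phi'$ minus that of $\phi$ is at most $e^{-t\sum w_s}(Ce^{th_1}-ce^{th_2})$. This is negative for large $t$. ∎

**Proof of Theorem 1, necessity.** Suppose that $\phi$ is not of the stated form.

*Step 1: reduction to symmetric monotone tests.* Averaging $\phi$ over permutations preserves its size and power. For a fixed $s$, replace the averaged test by the test $1\{y_s>b_s(y_{-s})\}$ with the same conditional size given the other coordinates $y_{-s}$. The likelihood ratio of $U$ is proportional to $\prod\Psi(\lambda_su_s)$, and $\Psi$ is strictly increasing. By the Neyman–Pearson lemma, the replacement strictly increases the power at every $w\neq0$, unless it changes the test only on a null set.

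We may therefore assume that the averaged test has this threshold form in every coordinate. It then takes only the values 0 and 1, so it equals $\phi$ almost everywhere. Moreover, the integral of $\phi$ over a box cannot decrease when the box is translated upward in the coordinates $y$.

*Step 2: existence of sheets.* Let $\Gamma$ be the set of points with no neighborhood on which $\phi$ is almost everywhere constant. Any connected open set on which $\phi$ is not almost everywhere constant meets $\Gamma$.

Let a box contain a point of $\Gamma$ in its interior. On this box $\phi$ depends essentially on some coordinate $y_s$. So there is a set $\mathcal Y$ of values of $y_{-s}$, of positive measure, over which the graph of $b_s$ lies in the box and stays away from its two $s$-faces. Lowering $b_s$ by $d/|\mathcal Y|$ over $\mathcal Y$ defines a sheet.

*Step 3: an inner boundary point.* Let $h(w)$ be the essential supremum of $w\cdot q(u)$ over $\{\phi=0\}$. It is continuous, homogeneous and symmetric. The size assumption implies that $\{\phi=0,\ \max_su_s>0\}$ has positive measure. By symmetry, $h(w)>0$ for $w\ne0$. Put
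$$\chi(u)=\max_{w\in\mathcal C,\ |w|=1}\frac{w\cdot q(u)}{h(w)}.$$
This function is symmetric, convex and homogeneous of positive degree, so $\{\chi=1\}$ is a null set. Also $\phi=1$ almost everywhere on $\{\chi>1\}$. Since $\phi$ is not of the form (2), it does not vanish almost everywhere on $\{\chi<1\}$.

Consider the convex open set $O=\{\chi<1,\ u_1>\dots>u_S,\ u_1>0\}$. By symmetry it meets $\{\phi=0\}$ in positive measure. Suppose that $\phi$ vanished almost everywhere on $O$. It would then vanish on $\{\chi<1,\ \max_s u_s>0\}$. In the one-sided case that set contains small positive boxes near the origin, so by monotonicity $\phi$ would also vanish on the negative orthant. This contradicts the previous paragraph. Hence there is a point $u^0\in\Gamma\cap O$.

*Step 4: outer boundary points.* For a unit vector $w\in\mathcal C$, consider the set $\{u:w\cdot q(u)>\chi(u^0)h(w)\}$. It is an open upper set, and so is connected. It meets $\{\phi=0\}$ in positive measure because $\chi(u^0)<1$. It meets $\{\phi=1\}$ in positive measure because $\alpha>0$ and $\phi$ is monotone. So it contains a point of $\Gamma$.

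That point also serves all nearby $w$. By compactness there are distinct points $u^1,\dots,u^n\in\Gamma$, each with $\chi(u^j)>\chi(u^0)$, such that
$$\max_jw\cdot q(u^j)>\chi(u^0)h(w)\ge\max_\rho w\cdot q(\rho u^0)\qquad(w\in\mathcal C,\ |w|=1).\tag{S10}$$
Small enough boxes around the points $\rho u^0$ and $u^j$ are disjoint and satisfy (S7). They carry sheets by Step 2, and Lemma 2 completes the proof. ∎

**Proof of Theorem 2.** Write the hypergeometric function in (3) as $F(x)=\sum_jc_jx^j$. Then $F'(x)=\sum_jc_je_jx^j$, where
$$e_j=\frac{(N+j)(k/2+r+j)}{k/2+j},\qquad e_{j+1}-e_j=1-\frac{2mr}{(k+2j)(k+2j+2)}.$$
Thus $(\log F)'(x)$ is the mean of $e_j$ under weights proportional to $c_jx^j$.

If $r\le r^*$, the sequence $e_j$ is nondecreasing and not constant, so $\log B$ is strictly convex. This criterion is due to Anderson et al. (2007). Any rejection point is then strictly separated from the acceptance region by the gradient of $\sum\log B(u_s)$ at that point, which is a positive vector. So the acceptance region has the form (2), with $h$ its support function. This proves part 1. Strict convexity also shows that the boundary is not a hyperplane, which gives the common-effect entry in Table 1.

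If $r>r^*$, then $(\log F)''(0)=c_1(e_1-e_0)<0$, so $\log B$ is strictly concave near zero. By (4), for small $v>0$ there is a boundary point $u=(v,v,u_3,\dots,u_S)$ in the open cube. For small $t>0$, the two points $(v\pm t,v\mp t,u_3,\dots,u_S)$ are interior acceptance points. Their midpoint $u$ is a limit of interior rejection points. So the acceptance region is not almost everywhere equal to a convex set.

In the one-sided case, (4) implies $0<\alpha<1-2^{-S}$ and provides a boundary point with $u_1<0$. Near this point the test depends on $u_1$, because $B'>0$. A test of the form (2) cannot do so. In both cases Theorem 1 gives part 2. ∎

## Improvement of the Bayes factor

**Proof of Theorem 3.** First take $S=4$ and $\mathcal C=[0,\infty)^4$, and use the weights of Case A. Let $T=\sum_s\log B(U_s)$, and choose $K_0$ satisfying (4). By the proofs of Theorems 1 and 2, there are points $\rho u^0$ and $u^j$ on $\{T=\log K_0\}$ that satisfy (S10). Enclose them in disjoint boxes satisfying (S7).

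Near each point, $(T,u_2,u_3,u_4)$ are smooth coordinates in which $P_0$ has a smooth positive density. Replace $u_2$ by the integral of this density with respect to $u_2$. In the resulting chart $P_0$ is Lebesgue measure. After translating the last three coordinates, restrict every chart to the same small product $(t_0,t_1)\times\mathcal Y$, with $t_0<\log K_0<t_1$ and $t_1-t_0<1$. At $\rho u^0$ use the permuted copy of the chart at $u^0$.

Put $b(t)=(t-t_0)(t_1-t)$. In a chart to which Lemma 2 assigns the amount $d=d(V)$, define $T^*$ by
$$T^*-d\,b(T^*)/|\mathcal Y|=T.$$
For small $\epsilon$, the left side is an increasing bijection of $(t_0,t_1)$. Outside the charts, set $T^*=T$.

For $t\notin(t_0,t_1)$, the events $\{T^*>t\}$ and $\{T>t\}$ coincide. For $t\in(t_0,t_1)$, the test $1\{T^*>t\}$ is obtained from $1\{T>t\}$ by the moves of Lemma 2, with $\epsilon b(t)$ in place of $\epsilon$. The boxes and the constant in (S5) do not depend on $t$. Lemma 2 therefore proves parts 1 and 2 for $B_4^*=e^{T^*}$.

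For general $S$, multiply these statistics over $\lfloor S/4\rfloor$ disjoint blocks, and use $B(U_s)$ for any remaining studies. Condition on which entries of $w$ are assigned to each block and to each remaining study. The factors are then independent, and the order within each block is uniform. Parts 1 and 2 follow.

For part 3, let $E_1$ denote expectation under the stated alternative. The variable $\log B(U_1)$ is bounded, has positive mean, and is negative with positive probability. By Cramér's theorem,
$$P\Big(\prod_sB(U_s)\le K\Big)=\beta^{S+o(S)},\qquad\beta=\min_{t>0}E_1B(U_1)^{-t}.$$
At the minimizing $t$, part 2 gives $E_1(B_4^*)^{-t}<\beta^4$. The left side is continuous in the four variances and depends only on their ratios. So it is at most $\beta^4e^{-c'}$, for some $c'>0$, on the compact set of ratios allowed by $\Delta$. Markov's inequality now gives $P(B_S^*\le K)\le C\beta^Se^{-c'\lfloor S/4\rfloor}$. ∎

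## Unequal sample sizes

**Proof of Theorem 4.** Put $\zeta=\omega/(1+\omega)$, and let $\zeta_0$ correspond to $\omega_0$. The functions $\theta_s(\zeta)=\tau_s/\sqrt{1+\tau_s^2}$ extend smoothly to $[0,1]$, with $\theta_s(0)=0$ and $\theta_s'>0$ on $[0,1)$. Up to a common positive factor, the likelihood ratios of the data and of $U$ are
$$\Lambda_\zeta(u,g)=\prod_sE_He^{2\theta_su_s\sqrt{Hg_s}},\qquad\Psi_\zeta(u)=\exp\sum_s\psi_s(\theta_su_s).$$
Here $\psi_s$ is the cumulant generating function of $2\sqrt{HG_s}$. It is analytic on $(-\infty,1)$, with $\psi_s'>0$ and $\psi_s''>0$. For $u$ in a compact set and $\zeta\in[0,1]$, the function $\Lambda_\zeta$ and each of its derivatives in $(\zeta,u)$ are bounded by $Ce^{b\sum g_s}$ for some $b<1$. Also $\Lambda_0=1$.

The boundary $\Gamma=\{\Psi_{\zeta_0}=K'\}$ is a graph $y_S=b_S(y_{-S})$. In the coordinates $z_s=\psi_s(\theta_s(\zeta_0)u_s)$ it is an open subset of a hyperplane. Call a signed measure on $\Gamma$ a *displacement* if it has compact support, total mass zero and a bounded density with respect to $dy_{-S}$.

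*Step 1: five independent functions.* Let a dot denote $\partial/\partial\zeta$, and put $\xi_s=E[\log G_s\,\Lambda_{\zeta_0}(u,G)]/\Psi_{\zeta_0}(u)$. This is an analytic function of $u_s$ alone, with positive derivative at zero. Suppose that
$$\sum_sd_s\xi_s+d'\dot\Psi_0+d''\dot\Psi_{\zeta_0}$$
is constant on a small open patch of $\Gamma$. On $\Gamma$ it is a sum of analytic functions of single coordinates. Differentiating along the hyperplane shows that the $s$th summand is $d^*z_s$ plus a constant, with $d^*$ independent of $s$. Since no $\xi_s$ is constant, such a relation is determined by $(d',d'',d^*)$. The $S+2$ functions therefore have rank at least $S-1\ge5$ modulo constants.

If every $d_s$ is zero, the relation gives $c_1d'x+c_2d''x\psi_s'(x)=d^*\psi_s(x)$ with $c_1,c_2>0$. Since $2\sqrt{HG_s}$ is nondegenerate and not normal, its second cumulant and some higher cumulant are nonzero. Comparing coefficients gives $d''=d^*=0$, and then $d'=0$.

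Hence $\dot\Psi_0$, $\dot\Psi_{\zeta_0}$ and some three functions $\xi_{s_1},\xi_{s_2},\xi_{s_3}$ are linearly independent modulo constants. Choose displacements $\nu_1,\dots,\nu_4$ with $\int\xi_{s_i}\,d\nu_i=1$ for $i\le3$ and $\int\dot\Psi_0\,d\nu_4=1$, and with all other integrals of these five functions equal to zero.

*Step 2: a displacement that helps away from $\zeta_0$.* Label the two largest studies 2 and 4. The assumptions provide a point of $\Gamma$ with $u_1,u_3>0>u_2,u_4$. Near it, write $\log\Psi_\zeta=\sum f_s(z_s)$. Then
$$f_s'=\frac{\theta_s(\zeta)\,\psi_s'(\theta_s(\zeta)u_s)}{\theta_s(\zeta_0)\,\psi_s'(\theta_s(\zeta_0)u_s)}\ge c\zeta .$$
The ratio $\theta_1/\theta_2$ is nondecreasing in $\zeta$, because $n_1\le n_2$. Since $\psi_s''>0$ and $u_1>0>u_2$, the ratio $f_1'/f_2'$ is strictly increasing in $\zeta$. At $\zeta_0$ it equals 1 and has a positive derivative. The same holds for $f_3'/f_4'$. Therefore, uniformly near the point and for $0\le\zeta\le1$,
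$$(\partial_{z_1}-\partial_{z_2})(\partial_{z_3}-\partial_{z_4})\Psi_\zeta=\Psi_\zeta\,(f_1'-f_2')(f_3'-f_4')\ge c\,\zeta^2(\zeta-\zeta_0)^2.$$

Take the uniform probability measure on a small patch there, and form its mixed second difference under small translations in these two directions. This gives a displacement $\nu^*$ with $\int\Psi_\zeta\,d\nu^*\ge c\zeta^2(\zeta-\zeta_0)^2$. It integrates every function of a single coordinate to zero.

Set $\nu_0=\nu_4+C_0\nu^*$ and $a_i(\zeta)=\int\Psi_\zeta\,d\nu_i$. The functions $a_1,a_2,a_3$ and $a_4-\zeta(\zeta-\zeta_0)^2/\zeta_0^2$ have double zeros at both $0$ and $\zeta_0$. So for large $C_0$,
$$a_0-|a_1|-|a_2|-|a_3|\ge\zeta(\zeta-\zeta_0)^2\qquad(0\le\zeta\le1).\tag{S11}$$

*Step 3: the test.* Use the functions $\gamma_0$ and $\gamma=(\gamma_1,\gamma_2,\gamma_3)$ of (S3), with argument $(\log V_{s_i})_{i\le3}$. Lower $b_S$ by $\epsilon$ times the density of $\sum_{i=0}^3\gamma_i\nu_i$. The type I error is unchanged.

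Let $Z=(\log G_{s_i})_{i\le3}$ and $v_i(\zeta)=\int E[Z\Lambda_\zeta]\,d\nu_i$. Expanding as in Lemma 2 shows that the gain in power is a positive multiple of
$$\sum_{i=0}^3\{\gamma_ia_i(\zeta)+\nabla\gamma_i\cdot v_i(\zeta)\}+O\big(\zeta\gamma_0^2(\epsilon+L^{-1})\big),$$
with the $\gamma_i$ now evaluated at $(\log2\sigma_{s_i}^2)_{i\le3}$.

Every $v_i$ vanishes at $0$, so $v_i(\zeta)=(\zeta/\zeta_0)v_i(\zeta_0)+O(\zeta|\zeta-\zeta_0|)$. Also $v_0(\zeta_0)=0$, and for $i\ge1$ the vector $v_i(\zeta_0)$ is $K'$ times the $i$th unit vector. By (S3) and (S11), the displayed quantity is at least
$$\zeta\gamma_0^2\Big\{L(\zeta-\zeta_0)^2-C|\zeta-\zeta_0|+K'/\zeta_0-C(\epsilon+L^{-1})\Big\}.$$
The first two terms in braces sum to at least $-C^2/(4L)$. For large $L$ and small $\epsilon$, the gain is therefore positive for all $\zeta>0$ and all $(\mu,\sigma)$. ∎

## References

Anderson, G. D., Vamanamurthy, M. K. and Vuorinen, M. (2007). Generalized convexity and inequalities. *J. Math. Anal. Appl.* 335.

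Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* 37.

Brown, L. D. and Fox, M. (1974). Admissibility of procedures in two-dimensional location parameter problems. *Ann. Statist.* 2.

Datta, S., Shudde, R. and Johnson, V. E. (2023). Bayes factors based on test statistics and non-local moment prior densities. arXiv:2310.16213.

Johnson, V. E. (2005). Bayes factors based on test statistics. *J. R. Stat. Soc. B* 67.

Johnson, V. E., Pramanik, S. and Shudde, R. (2023). Bayes factor functions for reporting outcomes of hypothesis tests. *Proc. Natl. Acad. Sci.* 120.

Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. *Ann. Math. Statist.* 36.

Lehmann, E. L. and Stein, C. (1953). The admissibility of certain invariant statistical tests involving a translation parameter. *Ann. Math. Statist.* 24.

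Marden, J. I. (1982). Combining independent noncentral chi squared or $F$ tests. *Ann. Statist.* 10.

Marden, J. I. (1985). Combining independent one-sided noncentral $t$ or normal mean tests. *Ann. Statist.* 13.

Marden, J. I. and Perlman, M. D. (1982). The minimal complete class of procedures for combining independent noncentral $F$-tests. In *Statistical Decision Theory and Related Topics III*.

Pérez-Ortiz, M. F., Lardy, T., de Heide, R. and Grünwald, P. D. (2024). E-statistics, group invariance and anytime-valid testing. *Ann. Statist.* 52.

Portnoy, S. and Stein, C. (1971). Inadmissibility of the best invariant test in three or more dimensions. *Ann. Math. Statist.* 42.

Schwartz, R. (1967). Admissible tests in multivariate analysis of variance. *Ann. Math. Statist.* 38.

Smyth, G. K. (2004). Linear models and empirical Bayes methods for assessing differential expression in microarray experiments. *Stat. Appl. Genet. Mol. Biol.* 3.

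Stein, C. (1956a). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp.* 1.

Stein, C. (1956b). The admissibility of Hotelling's $T^2$-test. *Ann. Math. Statist.* 27.

Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. *Ann. Inst. Statist. Math.* 16.
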